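# First Passage Memory: A Square-Root Law for Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Forget gates entered softmax attention from recurrent networks, and removing the softmax gives the recurrent network back. First Passage Attention (FPA) generalises the forget gate by a range minimum. We ask which recurrent network belongs to it and how much that network can recall. We show that linear attention with the first-passage bias is computed exactly by a priority queue, at an amortised constant number of matrix operations per token. This memory can hold its whole context, but reading wears it out, and we determine how fast. On $Q\le n$ random lookups in a table of $n$ entries, the best accuracy of a decoder with $K$ heads in total, head dimension $d$, kernel rank $r$ and logarithmic precision is

$$\Theta\Bigl(\min\Bigl\{1,\ K\sqrt{d/Q}+Krd/n\Bigr\}\Bigr).$$

Constant accuracy thus needs $Krd=\Theta(\sqrt Q)$, where forget gates need $Krd=\Theta(n)$. The upper bound holds at every depth and for arbitrary feed-forward maps, and it extends to chain of thought. By storing a Reed–Muller code, two layers answer $K^{2-o(1)}d$ adversarial queries without error.

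| | epoch 0 | epoch 1 | epoch 2 |
|---|---|---|---|
| tape 0 | **3**, 6 | **1**, 4 | 2, **5** |
| tape 1 | 1, **4** | **2**, 5 | **3**, 6 |
| tape 2 | 2, **5** | 3, **6** | **1**, 4 |
| queries | 4, 3, 5 | 6, 1, 2 | 1, 5, 3 |

**Figure 1: Three tapes serve nine queries.** Two FPA heads form a tape, which is read from left to right and loses whatever it skips. Cells list the indices of stored entries, and bold marks the reads. Every row and every column contains the whole table.

## 1 Introduction

The Forgetting Transformer (FoX) multiplies attention weights by a product of gates (Lin et al., 2025). With a kernel of finite rank in place of the exponential, the same mask gives gated linear attention, a recurrent network whose state is one matrix (Katharopoulos et al., 2020; Dao and Gu, 2024). The price is recall. A recurrent state must have $\Omega(n)$ bits to answer even one lookup in a table of $n$ entries (Arora et al., 2024b; Bhattamishra et al., 2024).

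Liu (2026) introduced FPA, in which a key loses weight when a scalar field later falls below the level of that key. FPA contains FoX, but it was presented only as a form of softmax attention, with quadratic cost. Its theory describes which sets of keys one head can keep. This leaves a natural question: **what does the first-passage bias cost, and what can it retrieve, once the softmax kernel is taken away?**

The bias alone turns out to be an addressable memory. The level of a key is its address, and a query reads by lowering the field to that address. Two heads of dimension two perform a lookup in a table of any size, with a number of matrix operations linear in the length. However, a read kills every key above its address, and dead keys never return. The resource that limits this memory is therefore the number of questions asked.

We prove that $K$ heads of dimension $d$ without content scores sustain $\Theta(K^2d)$ random lookups, however long the table is. Past that point the accuracy falls as $Q^{-1/2}$. No use of depth, coding or rewriting during the queries improves this by more than a constant factor. Against adversarial queries, plain copies of a long table last for only $O(Kd)$ lookups, while coded copies last for $K^{2-o(1)}d$. The law also holds for softmax FPA itself when its content scores are bounded and of low dimension.

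## 2 The Recurrent Form

This section fixes the model, derives its recurrence and builds the two components that our constructions use.

**Heads.** As in Liu (2026), a head receives $q_t,k_t,v_t\in\mathbb R^d$ and scalars $\delta_t,g_t,h_t$ at each position. It forms the walk $W_t=\sum_{u\le t}\delta_u$, the field $\phi_t=W_t+g_t$ and the level $\psi_t=W_t+h_t$. For a strength $\beta>0$, its bias is

$$b_{ts}=\beta\min\Bigl(0,\ \min_{s<u\le t}\phi_u-\psi_s\Bigr),\qquad b_{tt}=0.$$

Key $s$ is alive at time $t$ if $b_{ts}=0$. The stack form is the case $g=h=0$, and the FoX bias is the stack form with $\delta\le0$.

**Definition 2.1 (Head of rank $r$).** Let $\kappa(q,k)=\langle f(q),f'(k)\rangle$ for arbitrary maps $f,f'$ into $\mathbb R^r$. A head of rank $r$ outputs

$$\sum_{s\le t}\kappa(q_t,k_s)\,e^{b_{ts}}v_s .$$

If $\kappa$ is positive on the queries and keys that can occur, the head may be normalised, that is, divided by $\sum_{s\le t}\kappa(q_t,k_s)e^{b_{ts}}$. A *field-only* head is a normalised head with $\kappa=1$.

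A field-only head has rank one. It is also an ordinary softmax FPA head with zero queries.

**A queue of bundles.** Put $z_s=f'(k_s)(v_s,1)^\top\in\mathbb R^{r\times(d+1)}$ and $S_t=\sum_{s\le t}e^{b_{ts}}z_s$. The numerator and denominator of the output are the coordinates of $f(q_t)^\top S_t$.

We partition the keys into *bundles*. Each bundle $B$ has a level $\lambda(B)$ and a matrix $Z(B)$, and the bundles sit in a priority queue ordered by level. Step $t$ has two parts.

1. Remove every bundle with $\lambda(B)\ge\phi_t$. If there are any, insert their union, with level $\phi_t$ and matrix $\sum_B e^{\beta(\phi_t-\lambda(B))}Z(B)$.
2. Insert the bundle $\{t\}$, with level $\psi_t$ and matrix $z_t$.

**Proposition 2.2 (Recurrence and cost).** After step $t$, $S_t=\sum_B Z(B)$. Given the features $f(q_t)$ and $f'(k_t)$, all $T$ outputs can be computed online with $O(Trd)$ arithmetic operations, $O(T)$ exponentials and $O(T\log T)$ scalar comparisons. The stack form needs only $O(T)$ comparisons. With the FoX bias there are never more than two bundles.

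This is exact at every finite strength. For FoX it reduces to the usual gated recurrence. In general the queue can hold $T$ bundles.

**The lookup task.** The input begins with a start token at position 0 and a table $a_1,\dots,a_n\in[n]$ at positions $1,\dots,n$. Then come $Q$ *rounds* of $\tau$ positions each, so the length is $T=1+n+Q\tau$.

Round $j$ consists of a query $i_j\in[n]$ followed by $\tau-1$ tokens that the decoder generates. Its last output should be $a_{i_j}$. The case $\tau=1$ is a version of multi-query associative recall (Arora et al., 2024a), and $\tau>1$ allows chain of thought. The *accuracy* is the expected fraction of correct answers when all entries and queries are independent and uniform. We assume $n\ge16$ and $Q,\tau,d\le n$ throughout.

**Decoders.** A decoder has $L$ layers of $H$ heads, and $K=LH$. The inputs of a head at position $t$ are arbitrary functions of $t$, the token at $t$ and the outputs at $t$ of all earlier layers. The output token is an arbitrary function of the same data after the last layer.

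The precision is $p=\lceil c\log_2n\rceil$ for a fixed $c\ge6$. This means that the inputs of heads lie on the grid $\mathbb G=2^{-p}\mathbb Z\cap[-2^p,2^p]$, and that each head is evaluated exactly and then rounded to the nearest grid point. Implied constants depend only on $c$.

**Proposition 2.3 (Tapes and windows).** Let $\tau=1$, $d\ge2$ and $w=d-1$.

(a) Let each table position supply a payload in $\{0,\dots,n^2\}^w$ and an address in $[n^2]$, with all addresses distinct. Let each query position either stay idle or request one of these addresses. Two field-only heads in one layer return the requested payload whenever no larger address has been requested before.

(b) For $x\le n^2$, a set of $\lceil x/w\rceil$ field-only heads gives every position the last $x$ table entries up to it. The same number of heads gives it the last $x$ queries.

We call the pair of heads in (a) a *tape* and the heads in (b) a *window*. One tape answers a single lookup. With suitable addresses it also copies the table, reverses it, or outputs it in any order fixed in advance.

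## 3 Theory

We now determine how many lookups a decoder survives when their order is not known in advance. Appendix A contains the proofs.

### 3.1 Random queries

**Theorem 3.1 (Reading wears the memory out).** Every decoder with $K$ heads of rank $r$, arranged in any number of layers, has accuracy

$$O\Bigl(K\sqrt{d/Q}+K\sqrt{\tau d/n}+K\tau rd/n\Bigr).$$

If all its heads have the FoX bias, the accuracy is $O(K\tau rd/n+n^{-1/2})$.

The proof divides the rounds into two kinds. A round that reaches far into a queue merges many bundles, and this can happen only rarely. A round that stays near the top of every queue has access to little information, so it can be correct for only a few values of the query. Neither step assumes anything about how the table is represented.

**Theorem 3.2 (Square-root law).** Let $\tau=1$, $L,H,d\ge2$ and $Kd\le n$. The best accuracy of a decoder with heads of rank $r$ is

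$$\Theta\Bigl(\min\Bigl\{1,\ K\sqrt{d/Q}+Krd/n\Bigr\}\Bigr).$$

Field-only decoders attain $\Omega(\min\{1,K\sqrt{d/Q}\})$, and some field-only decoder has accuracy at least $1-144\,Q/(K^2d)$.

Figure 1 shows the construction. The exponent has a classical source. A tape serves an increasing subsequence of addresses, and the longest such subsequence of $Q$ random numbers has length of order $\sqrt Q$, even when it must be chosen online (Hammersley, 1972; Samuels and Steele, 1981). Theorem 3.1 shows that deep networks cannot escape this rate.

Three consequences follow.

- **Cost.** The recurrence uses $O(Krd)$ arithmetic operations per token. The least value of $Krd$ that gives accuracy $0.9$ is $\Theta(\sqrt Q)$ with the first-passage bias and $\Theta(n)$ with forget gates.
- **Shape.** At fixed depth and width $Hd$, the capacity $K^2d$ grows with the number of heads. The capacity $Kd^2$ of gated linear attention with $r=d$ shrinks with it.
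- **Chain of thought.** For field-only heads, spending up to $n/Q$ positions on each query leaves the order of the best accuracy unchanged.

The proof of Theorem 3.1 also applies when the table is presented as shuffled pairs $(i,a_i)$. So does the construction for $d=2$, which needs only one layer.

### 3.2 Adversarial queries

The construction above stores plain copies of the entries. An adversary who knows the layout can exhaust such copies quickly.

**Proposition 3.3 (Plain copies).** Fix a layout of $P$ tapes with $n$ cells each, in which every cell holds at most $w$ table entries. An online rule must serve each query by reading a cell that holds its entry, and it may never move backwards on a tape. If $n$ is large enough in terms of $P$ and $w$, every rule fails on some sequence of at most $2Pw+1$ queries.

A decoder need not store plain copies. Its first layer can gather entries so that its second layer stores a code.

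**Theorem 3.4 (Coded copies).** There are absolute constants $C$ and $K_0$ for which the following holds. Under the assumptions of Theorem 3.2, let $K\ge K_0$ and

$$Q\le K^2d\,\exp\bigl(-C\sqrt{\ln K\,\ln\ln K}\bigr).$$

Then some field-only decoder answers every query correctly, for every table and every sequence of queries.

By Theorem 3.1, no field-only decoder does this for more than $O(K^2d)$ queries. The worst-case exponent of $K$ is therefore exactly two, and two layers reach it.

### 3.3 Softmax heads with bounded scores

Now give every head the normalised kernel $\exp(q^\top k/\sqrt d)$, as in Liu (2026). Call a decoder *stable* if its answers never change when the output coordinates of its heads are perturbed by at most $2^{-2p}$ before rounding.

**Corollary 3.5.** Under the assumptions of Theorem 3.2, let $n\to\infty$ and $d=o(\log n)$. Consider stable softmax decoders with $|q^\top k|/\sqrt d=O(\log n)$ for all queries and keys that their maps can produce. With the first-passage bias, their best accuracy is $\Theta(\min\{1,K\sqrt{d/Q}\})$. With the FoX bias or no bias, it is at most $Kn^{-1+o(1)}+O(n^{-1/2})$.

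In this regime one layer of two FPA heads answers a lookup that defeats every FoX decoder with $n^{1-\varepsilon}$ heads, at any depth. Some restriction on the scores is necessary, because softmax attention of dimension $O(\log n)$ performs lookups by content (Bhattamishra et al., 2024).

## 4 Related Work

**Masks with fast recurrences.** Linear attention is fast under any mask that admits fast multiplication (Choromanski et al., 2022), and recurrences of fixed size correspond to semiseparable masks (Dao and Gu, 2024). Log-linear attention and its bilateral variant keep $O(\log T)$ matrices on a fixed schedule (Guo et al., 2025; Islam and Cong, 2026). Memory Caching keeps one state per segment (Behrouz et al., 2026). In Proposition 2.2 the input decides both the number of states and when they merge. The removal rule resembles the priority queue with attrition of Sundar (1989). Liu (2026) already relates the stack form to the Neural Stack (Grefenstette et al., 2015).

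**Limits of recall.** Known bounds for recall and copying compare the size of a state with the size of the input (Arora et al., 2024b; Bhattamishra et al., 2024; Jelassi et al., 2024). Kozachinskiy et al. (2026) study a single lookup across several architectures, and Lindqvist and Orvieto (2026) measure recall that grows about linearly with state size. Our term $Krd/n$ and the FoX case of Theorem 3.1 are of this known kind. Such arguments do not bound a queue that holds the whole table, and the dependence on $Q$ is our contribution. Hashed memories with very large sparse features have cheap reads that destroy nothing (Dennis et al., 2026). Their rank is large enough to escape our bound.

**Techniques.** Counting the information near the heads of a storage device goes back to Hennie (1966). Counting sign patterns one layer at a time follows Bartlett et al. (1998). The use of Reed–Muller codes to serve requests from disjoint sets of symbols is due to Ishai et al. (2004), and Düzgün et al. (2026) treat online versions of such batch codes. Replacing a bounded softmax kernel by a polynomial follows Alman and Song (2023).

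## 5 Limitations and Conclusion

**Limitations.** The results concern representation, and we ran no experiments. The constructions use positions, unrestricted feed-forward maps and levels of polynomial range, and our operation counts cover only the heads. The queue may need memory linear in the length. Corollary 3.5 is not a statement about the trained models of Liu (2026), whose failure on associative recall is attributed there to training. We do not know whether the factor $K^{o(1)}$ lost in Theorem 3.4 is necessary, or whether Theorem 3.1 is tight for long chains of thought.

**Conclusion.** The recurrent network behind FPA is a priority queue whose bundles merge and never split. This irreversibility makes the recurrence cheap, and it also limits how often the memory can be read. With the bias alone, $K$ heads of dimension $d$ sustain $\Theta(K^2d)$ random lookups and $K^{2-o(1)}d$ adversarial ones.

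## A Proofs

### A.1 Proof of Proposition 2.2

Step $t$ replaces the level $\lambda$ of the bundle containing an earlier key by $\min(\lambda,\phi_t)$. By induction, the bundle $B$ that contains $s$ after step $t$ satisfies

$$\lambda(B)=\min\Bigl(\psi_s,\min_{s<u\le t}\phi_u\Bigr),\qquad\text{so}\qquad b_{ts}=\beta(\lambda(B)-\psi_s).$$

The factors applied to $z_s$ telescope to $e^{\beta(\lambda(B)-\psi_s)}$. Hence $Z(B)=\sum_{s\in B}e^{b_{ts}}z_s$, and these matrices sum to $S_t$.

We maintain the sum by subtracting each removed matrix and adding each inserted one. At most $2T$ bundles are ever inserted, and each is removed at most once. Each costs $O(rd)$ arithmetic operations, at most one exponential and $O(\log T)$ comparisons in a binary heap.

In the stack form the new bundles have level $W_t$ and all remaining bundles have lower levels, so a stack can replace the heap. With the FoX bias the walk never rises, so every step removes all earlier bundles. ∎

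### A.2 Proof of Proposition 2.3

We first show that a field-only head returns the exact sum of the payloads of its alive keys. Set $\delta=0$ and $\beta=\ln(12n^3)$, and use integer fields and levels in $[-n^3,n^3]$. Give the start token the level $-n^3$ and the value $(0,\dots,0,1)$, so that it is always alive. The value of every other token is its payload followed by 0.

Here $T\le3n$, so $R=\sum_se^{b_{ts}}$ lies in $[1,3n]$. The last output coordinate is $1/R$. Any other coordinate is $\Sigma/R$, where $\Sigma\le3n^3$ is the sum of that payload coordinate with weights $e^{b_{ts}}$. If both outputs are known within $\varepsilon=2^{-p}\le n^{-6}$, their ratio differs from $\Sigma$ by at most

$$\frac{\varepsilon(1+\Sigma)}{1/R-\varepsilon}\le\frac{24}{n^2}<\frac14 .$$

Dead keys have bias at most $-\beta$, so they contribute at most $3n^3e^{-\beta}=1/4$ to $\Sigma$. The integer nearest to the ratio is therefore the sum over the alive keys.

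(a) In both heads, give a table position with address $\alpha$ the level $-\alpha$. Query positions have level and payload zero. The field is zero except at a request for $\alpha$, where it is $-\alpha$ in the first head and $-\alpha-1$ in the second. Suppose that no larger address was requested before. Then the alive table positions are those with address at least $\alpha$ in the first head, and at least $\alpha+1$ in the second. The two sums differ by the requested payload.

(b) Spread $x$ slots over the payload coordinates of the heads. Table position $s$ writes $a_s$ in slot $s\bmod x$, and query positions write zero. Take $\psi_s=-s$ for $s\ge1$, and $\phi_t=x-1-\min(t,n)$. The field does not increase, so table position $s\le t$ is alive exactly when $s>\min(t,n)-x$. These positions use distinct slots. For the window of queries, let only query positions write, and take $\phi_t=x-1-t$. ∎

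### A.3 Proof of Theorem 3.1

Put $m=\tau r$ and fix an integer $D\ge2m$. The *size* of a bundle $B$ is $\min(|B|,m)$, and $B$ is *full* if $|B|\ge m$. Within a round, the bundles present at its start are called *old*. A round is *deep* for a head if it removes old bundles of total size greater than $D$ from the queue of that head. It is *shallow* if it is deep for no head.

**Lemma A.1 (Few deep rounds).** On every input, at most $2T/D$ rounds are deep for any given head.

*Proof.* Let $\Phi\ge0$ be the total size of the queue. Merging never increases $\Phi$, and a new key adds one. So $\Phi\le n+1$ after the table, and each round adds at most $\tau$.

All old bundles removed in a round end that round inside a single bundle. Indeed, once one has been removed, the bundle containing it has a level above that of every remaining old bundle, and this stays true after further merges. Any step that removes another old bundle therefore removes this bundle too.

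That single bundle has size at most $m$. The bundles made only of new keys have total size at most $\tau$. A deep round thus adds at most $\tau+m-D\le\tau-D/2$ to $\Phi$. If there are $x$ deep rounds, then $0\le T-xD/2$. ∎

Fix a round $j$. For a possible prefix $\sigma$ before this round and for $i\in[n]$, run the round with query $i$. Let $Y_\sigma(i)$ be the answer if the round is shallow, and $\bot$ otherwise. Let $\mathcal Y$ be the set of all functions $Y_\sigma$.

**Lemma A.2 (Few shallow behaviours).** $|\mathcal Y|\le n^{O(KdD)}$.

*Proof.* We use the standard fact that $J$ affine functions on $\mathbb R^N$ take at most $(2J+1)^N$ sign vectors in $\{-,0,+\}^J$. It follows from the recursion $F(J,N)\le F(J-1,N)+2F(J-1,N-1)$ for the largest number $F$ of sign vectors.

*Records.* List the old bundles of a head by decreasing level, breaking ties arbitrarily. Its *top* is the longest initial segment of total size at most $D$. Let $\lambda^*$ be the level of the next bundle, or $-\infty$ if there is none. An old bundle is removed exactly when the field in the round takes a value at most its level. The round is therefore deep for this head exactly when the field takes a value at most $\lambda^*$.

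The *record* of the head consists of:

- the value of the walk before the round, and $\lambda^*$;
- the levels and sizes of the top bundles;
- the triples $(k_s,v_s,\psi_s)$ of the keys in each top bundle that is not full.

Walks, fields and levels are multiples of $2^{-p}$ of magnitude at most $(T+1)2^p$, so they take $n^{O(1)}$ values. A record lists at most $D$ bundles and $D$ keys. There are thus $n^{O(KdD)}$ choices for the records of all heads.

Let $\xi$ collect the matrices of the full top bundles of the head, together with the sum of the matrices of all bundles outside its top. This real vector has dimension

$$N\le(D/m+1)\,r(d+1)\le3dD/\tau .$$

Suppose that the minimum $\theta$ of the field from the start of the round to position $t$ exceeds $\lambda^*$. With the matrices taken at the start of the round,

$$S_t=\sum_{B\notin\text{top}}Z(B)+\sum_{B\in\text{top}}e^{\beta\min(0,\theta-\lambda(B))}Z(B)+\sum_{s\le t\text{ in the round}}e^{b_{ts}}z_s. \tag{1}$$

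This is an affine function of $\xi$. Its coefficients are determined by the record and by the inputs of the head within the round.

*Stages.* Fix all records and run the $n$ possible rounds side by side. Proceed in $\tau K$ stages, ordered by position and, within a position, by head in the order of the layers. The *outcome* of a stage lists, for each $i$, either the rounded output of the current head or the fact that run $i$ has been found deep.

Fix the outcomes of the earlier stages. For every run not yet found deep, they determine the tokens of the round so far and the inputs of the current head at all its positions so far. In particular, they determine whether its field has reached $\lambda^*$.

If it has not, (1) makes each output coordinate a ratio $A(\xi)/A'(\xi)$ of known affine functions. Here $A'>0$ on actual runs, and $A'=1$ for an unnormalised head. The rounded value is determined by the signs of $A-\gamma A'$, where $\gamma$ ranges over the midpoints of consecutive grid points. Over all runs and coordinates there are at most $nd|\mathbb G|=n^{O(1)}$ such functions of the same vector $\xi$.

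Each stage therefore has $n^{O(dD/\tau)}$ outcomes given the earlier ones. The $\tau K$ stages have $n^{O(KdD)}$ joint outcomes, and these determine $Y_\sigma$. Multiplying by the number of records proves the lemma. ∎

We now prove the theorem. For $Y\in\mathcal Y$, let $X_Y=|\{i:Y(i)=a_i\}|$. The set $\mathcal Y$ does not depend on the table, and the entries are independent and uniform. Hence

$$\mathbb E\,n^{X_Y/2}\le(1+n^{-1/2})^n\le e^{\sqrt n}.$$

Summing over $Y$ and applying Jensen's inequality gives

$$\mathbb E\max_{Y\in\mathcal Y}X_Y\le2\log_n|\mathcal Y|+\frac{2\sqrt n}{\ln n}\le O(KdD)+\sqrt n .$$

The query $i_j$ is uniform and independent of the prefix. Round $j$ is therefore both shallow and correct with probability $\mathbb E X_{Y_\sigma}/n\le O(KdD/n)+n^{-1/2}$. With Lemma A.1,

$$\text{accuracy}\le\frac{2KT}{DQ}+O\Bigl(\frac{KdD}{n}\Bigr)+n^{-1/2}. \tag{2}$$

Take $D=\bigl\lceil\max\{2\tau r,\sqrt{Tn/(dQ)}\}\bigr\rceil$. Since $T\ge Q$, the right side is $O\bigl(K\sqrt{dT/(nQ)}+K\tau rd/n\bigr)$. The first claim follows from $T/(nQ)\le2/Q+\tau/n$.

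With the FoX bias every queue has total size at most $2m$. For $D=2m$ no round is deep, so the first term of (2) can be dropped. This gives the second claim. ∎

### A.4 Proof of Theorem 3.2

The upper bound is Theorem 3.1 with $\tau=1$ and $Q\le n$.

*The term $Krd/n$.* We may assume $r\le n$. Use unnormalised heads with zero bias, and let $f=f'$ be the one-hot encoding of a first coordinate in $[r]$. Assign up to $rd$ entries to each head, with distinct labels $(x,y)\in[r]\times[d]$. The entry labelled $(x,y)$ has key $x$ and writes its value in coordinate $y$. All other tokens write zero. The query $x$ then returns this entry in coordinate $y$. The accuracy is at least $\min\{1,Krd/n\}$.

*The term $K\sqrt{d/Q}$.* Let $w=d-1\ge d/2$. The first layer provides a window of $w$ entries. The other layers provide $P=(L-1)\lfloor H/2\rfloor\ge K/6$ tapes, numbered $\ell=0,\dots,P-1$. Fix an integer $E$ with $Pw\le E\le n$. On tape $\ell$, table position $s$ stores the payload $(a_{s-w+1},\dots,a_s)$, padded with zeros, at the address

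$$n\bigl((s-\ell w)\bmod E\bigr)+s .$$

Divide the queries into epochs $\theta=0,\dots,E-1$ of at most $\lceil Q/E\rceil$ consecutive queries. Say that tape $\ell$ *offers* $i$ in epoch $\theta$ if some integer $s\in[i,i+w-1]$ satisfies $s\equiv\theta+\ell w\pmod E$. Each tape offers $w$ residue classes modulo $E$. Different tapes offer disjoint classes because $Pw\le E$.

Suppose that tape $\ell$ offers the current query $i$ through $s$. If $s>n$, then $a_i$ lies in the window. Otherwise the query requests address $n\theta+s$ on tape $\ell$. A tape stays idle whenever this rule makes no request of it. Requests from earlier epochs are at most $n\theta$. So the answer is correct unless the same tape offered an earlier query of the same epoch.

Since $E\le n$, each residue class has probability between $1/(2E)$ and $2/E$. A query is thus offered with probability at least $Pw/(2E)$, and with probability one if $E=Pw$. At most $Q/E$ queries precede it in its epoch. Given that it is offered, it therefore fails with probability at most $2Qw/E^2$.

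The choice $E=Pw$ gives accuracy at least $1-2Q/(P^2w)\ge1-144Q/(K^2d)$.

The choice $E=\max\{Pw,\lceil2\sqrt{Qw}\rceil\}$ is also allowed, since $Q\le n$ and $w\le n/4$. It gives accuracy at least

$$\frac{Pw}{4E}\ge\min\Bigl\{\frac14,\ \frac P{12}\sqrt{w/Q}\Bigr\}.$$

Taking the better of the decoders for the two terms proves the theorem. For $d=2$ each payload is a single entry, so no window is needed, and the address can be computed from the index of the entry. ∎

### A.5 Proof of Proposition 3.3

There are at most $Pwn$ copies in total. The set $A_0$ of entries with at most $2Pw$ copies therefore has at least $n/2$ members. We choose queries and nested sets $A_j$ so that, after $j$ queries, the tapes have moved past at least $j$ copies of every entry of $A_j$.

If the rule would fail on some entry of $A_j$, ask for that entry. Otherwise it assigns to each entry of $A_j$ an available cell, which it would read if that entry came next. Some tape is assigned at least $|A_j|/P$ entries. Among them, ask for one whose cell lies furthest along the tape. All but at most $w$ of these entries lose a further copy, and they form $A_{j+1}$.

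Thus $|A_{j+1}|\ge|A_j|/P-w$. For large $n$ the set $A_{2Pw}$ is not empty, and its entries have no copy left. ∎

### A.6 Proof of Theorem 3.4

*The code.* Let $\mu=\lceil\sqrt{\ln K/\ln\ln K}\rceil\ge2$. By Bertrand's postulate, for large $K$ there is a prime $\pi$ between $\tfrac12(K/9)^{1/\mu}$ and $(K/9)^{1/\mu}$. Put $P=\pi^\mu\le K/9$. The polynomials on $\mathbb F_\pi^\mu$ of total degree at most $\pi-2$ form a space of functions of dimension

$$M=\binom{\pi-2+\mu}{\mu}\ge\frac{(\pi-1)^\mu}{\mu!}\ge\frac{P}{(2\mu)^\mu}.$$

Fix points $x_1,\dots,x_M$ at which their values can be prescribed freely. Since $\sum_{\gamma\in\mathbb F_\pi}\gamma^j=0$ for $0\le j\le\pi-2$, every such polynomial satisfies

$$F(x)=-\sum_{\gamma\ne0}F(x+\gamma y)\qquad\text{for all }x\text{ and all }y\ne0. \tag{3}$$

Let $w=d-1$ and $\nu=\lceil\log_\pi n\rceil$. Embed $[n]$ in $\mathbb F_\pi^\nu$, whose elements can be stored as integers below $\pi n\le n^2$. Put $E=Mw\le n$, and let *page* $\rho\ge1$ consist of the entries $(\rho-1)E+1,\dots,\rho E$. Split a complete page into $M$ groups of $w$ entries. Let $F_\rho$ be the polynomial of degree at most $\pi-2$, with values in $\mathbb F_\pi^{\nu w}$, that takes these groups as its values at $x_1,\dots,x_M$. One value of $F_\rho$ fits in one payload.

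*Writing.* Let $k=\pi^{\mu-2}$. The first $\lfloor L/2\rfloor$ layers provide a window of $2E$ entries and a window of $k$ queries. This takes at most $2M+k\le3P\le\lfloor L/2\rfloor H$ heads. The remaining layers provide one tape for each $x\in\mathbb F_\pi^\mu$, which takes $2P$ heads.

Write a table position as $s=\rho E+\theta$ with $0\le\theta<E$. On every tape it has the address $n\theta+s$. If $\rho\ge1$, its window contains page $\rho$, and it stores $F_\rho(x)$ on tape $x$. If $\rho=0$, it stores zero.

*Reading.* Divide the queries into epochs $\theta=0,\dots,E-1$ of at most $k$ queries. Consider a query in epoch $\theta$ for an entry in group $\ell$ of page $\rho$, and put $s=\rho E+\theta$. If $s>n$, the entry is among the last $2E$, and the window supplies it.

Otherwise choose the first line through $x_\ell$, in a fixed order, none of whose other points names a tape already used in this epoch. Such a line exists. At least $\pi^{\mu-1}$ lines pass through $x_\ell$, they are disjoint away from it, and fewer than $k\pi=\pi^{\mu-1}$ tapes have been used. The window of queries lets the position recompute all earlier choices of its epoch.

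Request the address $n\theta+s$ on the tapes of the $\pi-1$ other points of this line, and leave the remaining tapes idle. Each tape is used at most once per epoch, and addresses increase from one epoch to the next. All requests therefore succeed, and (3) gives $F_\rho(x_\ell)$, which contains the answer.

*Counting.* We have $P\ge K/(9\cdot2^\mu)$ and $\pi^2\le K^{2/\mu}$. The number of queries that can be served is

$$Ek=\frac{wMP}{\pi^2}\ge\frac{K^2d}{162\,(8\mu)^\mu K^{2/\mu}}\ge K^2d\,\exp\bigl(-C\sqrt{\ln K\,\ln\ln K}\bigr).\qquad∎$$

### A.7 Proof of Corollary 3.5

The field-only decoder of Theorem 3.2 has zero scores. It is stable because the decoding in A.2 tolerates a total error of $2^{-p}\ge2^{-p-1}+2^{-2p}$. This gives the lower bound.

For the upper bounds, let $\Lambda=O(\log n)$ bound the scores. On $[-\Lambda,\Lambda]$, the Taylor polynomial of the exponential of degree $G$ has relative error at most $e^{2\Lambda}\Lambda^{G+1}/(G+1)!$. This is at most $\eta=2^{-3p-2}$ for some $G=O(\log n)$. The resulting kernel is positive on all queries and keys that can occur. Expanding it in the monomials of $q$ shows that its rank is

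$$r\le\binom{G+d}{d}\le\bigl(e(1+G/d)\bigr)^d=n^{o(1)}.$$

For fixed inputs to a head, replacing the kernel multiplies each normalised weight by a factor in $[1-4\eta,1+4\eta]$. Each output coordinate therefore moves by at most $4\eta2^p=2^{-2p}$. A run with the polynomial kernels is thus a perturbed run of the original decoder, and by stability it gives the same answers.

Now apply Theorem 3.1 with $\tau=1$. Its first part gives $O(K\sqrt{d/Q})$, because $rd/n\le\sqrt{d/n}\le\sqrt{d/Q}$ for large $n$. Its second part gives the bound for the FoX bias, which includes the zero bias. ∎
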